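# Ensembles of Logarithmic Width Reproduce Infinitely Wide Feature-Learning Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep network trained in the feature-learning regime approaches its infinite-width limit slowly: accuracy $\varepsilon$ takes width of order $\varepsilon^{-2}$. Averaging narrow networks removes their variance but leaves a bias. We prove that this bias can be cancelled at almost no cost by combining several widths with signed weights. For networks with ReLU or smooth activations, trained for any fixed number of gradient steps, an ensemble of independent networks of width $O(\log(1/\varepsilon))$ reproduces the infinite-width prediction to root mean square error $\varepsilon$. With width $O(\log^3(1/\varepsilon))$, the ensemble needs only $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ parameters in total. This is optimal up to the logarithmic factor, while a single network needs $\Theta(\varepsilon^{-4})$. The key result is an expansion of the mean prediction at width $n$ in integer powers of $1/n$, with remainder at most $C^k k!\,n^{-k}$ after $k$ terms. The expansion is therefore exponentially accurate, even though training a ReLU network is discontinuous in its initialization. We assume that the limiting loss derivatives are nonzero, which is automatic for the logistic loss.

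## 1 Introduction

For the simplest models, width and ensembling buy the same thing. When the features are frozen and Gaussian, the average of many finite-width interpolators is the infinite-width kernel interpolator (Jacot et al., 2020).

Networks that learn their features behave differently. In the maximal update parameterization ($\mu$P) they still have a deterministic infinite-width limit (Yang & Hu, 2021; Bordelon & Pehlevan, 2022), but ensembles of narrow networks do not reach it. Vyas et al. (2023) find that such ensembles fall short of a single wide network. Bordelon & Pehlevan (2023) describe this bias by a power series in inverse width, which they derive by the methods of statistical physics.

These findings suggest that width cannot be replaced by repetition. Whether that is true depends on how much structure the bias has, which leads to two questions:

1. How does the bias of a trained deep network depend on its width? In particular, how accurate is the proposed power series for ReLU networks, whose training cannot be differentiated?
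2. How narrow can the members of an ensemble be, and how few parameters can they have in total, if the ensemble is to reproduce the infinite-width network?

We study multilayer perceptrons of any depth, trained by any fixed number of full-batch or minibatch gradient steps. Ensemble members are initialized independently and trained in the usual way.

### 1.1 Related Work

**Infinite-width limits of training.** Tensor Programs identify the limit of finitely many training steps (Yang, 2020; Yang & Hu, 2021). Golikov & Yang (2022) prove convergence in $L^p$ for smooth nonlinearities. Agazzi et al. (2026) obtain rates of order $n^{-1/2}$ for Gaussian process limits, and two recent preprints give quantitative limits that include gradient descent (arXiv:2612.37191; arXiv:2612.28452). Chen et al. (2025) prove that limiting features stay linearly independent for a class of smooth activations. We need a statement of this kind and prove one that includes ReLU.

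**Finite-width corrections.** Expansions in $1/n$ at initialization and near the kernel regime appear in Dyer & Gur-Ari (2020) and Roberts et al. (2022), with rigorous results at initialization by Hanin (2024). Wen et al. (2026) develop second-order Tensor Programs to study hyperparameter transfer. The closest work to ours is Bordelon & Pehlevan (2023). They write the law of the order parameters of a trained network as $e^{nS(q)}$ and expand formally around its saddle point. We prove a local version of this representation. We know of no earlier remainder bound for trained deep networks that is uniform in the order of the expansion.

**Extrapolation.** Cancelling bias across several resolutions is Richardson extrapolation; see Bach (2021) for its uses in machine learning. Chassagneux et al. (2022) combine extrapolation of fixed order with ensembles of smooth mean-field particle systems. Expansions with unspecified constants, even to every order, yield width $\varepsilon^{-\gamma}$ for each $\gamma>0$. Logarithmic width requires control of how the constants grow. Our well-conditioned choice of widths follows an idea of Low et al. (2019).

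**Techniques.** We use Gaussian conditioning (Bolthausen, 2014; Bayati & Montanari, 2011) and a change of measure to independent particles, as in Ben Arous & Guionnet (1995). We also use saddle-point methods for independent sums (Daniels, 1954; Bolthausen, 1986) and the analytic Laplace method (Sjöstrand, 1982). Except for Gaussian conditioning, we prove the versions that we need.

### 1.2 Contributions

On Question 1, we determine the law of the order parameters up to an exponentially small error in total variation (Theorem 3.3). We deduce an expansion of the bias with remainder $C^k k!\,n^{-k}$, where one constant $C$ serves for all $n$ and $k$ (Theorem 3.4).

On Question 2, we construct ensembles whose weights depend only on the widths of their members (Theorem 3.5), and we prove lower bounds (Theorem 3.6). The costs of root mean square error $\varepsilon$ are as follows.

| Predictor | Largest width | Total parameters |
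|---|---|---|
| Single network | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-4})$ |
| Convex ensemble, if the first-order bias is nonzero | $\Theta(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-3})$ |
| Theorem 3.5(a), for any $\gamma>0$ | $O(\log(1/\varepsilon))$ | $O(\varepsilon^{-2-\gamma})$ |
| Theorem 3.5(b) | $O(\log^3(1/\varepsilon))$ | $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ |
| Lower bound for signed ensembles | | $\Omega(\varepsilon^{-2})$ |

## 2 Setup

We fix a number $L\ge2$ of hidden layers, a number $T\geq 1$ of steps, a learning rate $\eta>0$ and a finite set of inputs $\mathcal X\subset\mathbb R^d$. Step $t\in\{0,\dots,T-1\}$ uses a batch $B_t\subseteq\mathcal X$, and each $\xi\in B_t$ has a loss $\mathcal L_{t,\xi}:\mathbb R\to\mathbb R$. Inputs may recur in different batches. The test input is $\xi_*\in\mathcal X$, which may or may not appear in training. We put $B_T=\{\xi_*\}$.

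**Notation.** For $a,b\in\mathbb R^n$, we write $\langle a,b\rangle=a^\top b/n$ and denote the entrywise product by $a\odot b$. Euclidean and Frobenius norms are written $|\cdot|$. Constants $c,C>0$ may depend on the training problem, but never on the width $n$ or the order $k$ of an expansion.

**Networks and training.** The network of width $n$ computes
$$
h^1=U\xi,\qquad x^\ell=\sigma(h^\ell),\qquad h^\ell=W^\ell x^{\ell-1}\quad(2\le\ell\le L),
$$
and outputs $\langle v,x^L\rangle$. The initial weights are independent. The entries of $U_0$ and $v_0$ are $\mathcal N(0,1)$, and those of $A^\ell:=W^\ell_0$ are $\mathcal N(0,1/n)$. At step $t$, the backward pass for $\xi\in B_t$ is
$$
\chi=\mathcal L_{t,\xi}'(\langle v,x^L\rangle),\qquad b^L=\chi v,\qquad \delta^\ell=\sigma'(h^\ell)\odot b^\ell,\qquad b^{\ell-1}=W^{\ell\top}\delta^\ell .
$$
We write $h^\ell_t(\xi)$, $\chi_t(\xi)$ and so on when the step and input matter. The $\mu$P updates, with sums over $\xi\in B_t$, are
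$$
U_{t+1}=U_t-\eta\sum\delta^1_t\xi^\top,\quad
W^\ell_{t+1}=W^\ell_t-\frac\eta n\sum\delta^\ell_t x_t^{\ell-1\top},\quad
v_{t+1}=v_t-\eta\sum\chi_t x^L_t. \tag{1}
$$
The trained prediction is $f_n=\langle v_T,x^L_T(\xi_*)\rangle$. Its limit in probability is denoted by $f_\infty$.

**Ensembles.** An ensemble is a finite combination of the predictions of independently initialized networks, with deterministic weights that sum to one. It is *convex* if the weights are nonnegative. If the members have widths $n_i$, its *size* is $P=\sum_i n_i^2$. This is its parameter count up to a constant factor.

**Assumptions.** We work throughout under the following conditions.

**Assumption 2.1.**

1. The activation $\sigma$ is either ReLU, with $\sigma'(0)=0$, or a non-affine $C^\infty$ function with bounded first derivative.
2. The elements of $\mathcal X$ are nonzero and pairwise non-parallel.
3. Each $\mathcal L'_{t,\xi}$ is real analytic and of polynomial growth, and the limit $\bar\chi_t(\xi)$ of $\chi_t(\xi)$ as $n\to\infty$ is nonzero.

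The first condition includes tanh, GELU, SiLU and softplus. The second holds for distinct inputs once a constant coordinate is appended.

The third is read inductively: our proof shows that the limits at step $t$ exist if those at earlier steps are nonzero. It always holds for the logistic loss. For the squared loss, it excludes an example being fitted exactly by the infinite-width network at the moment it is used. If each label is used once, this excludes only a null set of labels.

## 3 Main results

### 3.1 The Law of a Trained Network at Finite Width

The prediction of a trained ReLU network jumps when a perturbation of the initialization flips a gate during training. We avoid this difficulty by using the preactivations themselves as coordinates. The activation then enters the joint density only through finitely many empirical averages.

We record training in an array $Z\in\mathbb R^{n\times p}$, with columns $z^j$ and rows $z_i$. The first $d+1$ columns hold $U_0$ and $v_0$. The others hold $h^\ell_t(\xi)$ for $\ell\ge2$ and $b^\ell_t(\xi)$ for $\ell<L$, in the order of computation. Within a step, all forward passes precede all backward passes. The last column is $h^L_T(\xi_*)$.

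We call the following vectors *features*:

- the columns of $Z$;
- all $x^\ell_t(\xi)$, and all $\delta^\ell_t(\xi)$ with $\ell<L$;
- for $t<T$, the vectors $\sigma'(h^L_t(\xi))\odot v_0$ and $\sigma'(h^L_t(\xi))\odot x^L_s(\xi')$ with $s<t$.

Each feature is a fixed function applied to the rows of $Z$. For the first layer this holds because a row $u_t$ of $U_t$ satisfies
$$
u_{t+1}=u_t-\eta\sum_{\xi\in B_t}\sigma'(u_t\cdot\xi)\,b^1_t(\xi)\,\xi, \tag{2}
$$
where $b^1_t(\xi)$ now denotes the corresponding coordinate of that row of $Z$. Collect these functions in a vector $\psi(z)$. It does not depend on $n$, and $|\psi(z)|\le C(1+|z|)$. The *order parameters* are the entries of
$$
Q=\frac1n\sum_{i=1}^n\psi(z_i)\psi(z_i)^\top .
$$
Let $\psi_j$ list the features that involve only the first $j$ columns. Let $\Psi_j$ have rows $\psi_j(z_i)^\top$, and put $Q_j=\Psi_j^\top\Psi_j/n$.

Each column after the first $d+1$ is obtained by multiplying a vector by $W^\ell_t$ or $W_t^{\ell\top}$. We call that vector a *query* to $A^\ell$ or $A^{\ell\top}$, respectively. Column $j$ is *regular* if, for each of these $2(L-1)$ matrices, the queries made up to and including column $j$ are linearly independent.

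**Lemma 3.1 (Whitened recursion).** *There are open sets $\mathcal O_j$ of symmetric matrices, and real analytic functions $\alpha_j$, $s_j>0$ and $E_j$ on $\mathcal O_j$, with the following properties. They do not depend on $n$, and $E_j(Q')^\top Q'E_j(Q')=I_{r_j}$ for all $Q'\in\mathcal O_j$. Column $j$ is regular exactly when $Q_{j-1}\in\mathcal O_j$. In that case, given the earlier columns, it has the law of*
$$
z^j=\Psi_{j-1}\alpha_j+s_j(I-\Pi_j)g^j,\qquad \Pi_j=\tfrac1nD_jD_j^\top,\qquad D_j=\Psi_{j-1}E_j, \tag{3}
$$
*where $g^j\sim\mathcal N(0,I_n)$ and the coefficients are evaluated at $Q_{j-1}$. Moreover, $f_n=F(Q)$ for a real analytic function $F$ that does not depend on $n$.*

(Proof in Appx. A.1.) The matrix $\Pi_j$ is an orthogonal projection of fixed rank $r_j$. Dropping it and freezing the coefficients defines a single infinite-width row $\bar z$:
$$
\bar z^j=\alpha_j(\bar Q_{j-1})\cdot\psi_{j-1}(\bar z)+s_j(\bar Q_{j-1})\,g^j,\qquad \bar Q_j=\mathbb E\,\psi_j(\bar z)\psi_j(\bar z)^\top. \tag{4}
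$$
Here the $g^j$ are independent standard normal scalars. We write $\nu$ for the law of $\bar z$ and put $\bar Q=\bar Q_p$.

**Lemma 3.2 (Nondegeneracy and concentration).** *We have $\bar Q_{j-1}\in\mathcal O_j$ for every $j$, so (4) is well defined. For every neighbourhood $\mathcal U$ of $\bar Q$, there are $c,C>0$ such that $\mathbb P(Q\notin\mathcal U)\le Ce^{-cn}$. In particular, $f_\infty=F(\bar Q)$.*

(Proof in Appx. A.2.) Because the forward and backward passes share their weights, $Q$ obeys exact constraints. The next theorem describes its law on the resulting manifold.

**Theorem 3.3 (Law of the order parameters).** *There are a ball $\mathcal Y\subset\mathbb R^\kappa$ centred at $0$, an analytic embedding $\Gamma$ of $\mathcal Y$ with $\Gamma(0)=\bar Q$, and an analytic function $J$ with $J(0)=0$ and $J(y)\ge c|y|^2$, such that the following holds. The law of $Q$ is within $Ce^{-cn}$ in total variation of the image under $\Gamma$ of*
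$$
n^{\kappa/2}\,g_n(y)\,e^{-nJ(y)}\,dy,
$$
*where $g_n$ converges uniformly to a positive continuous function.*

(Proof in Appx. A.3, where (10) gives the density explicitly.)

### 3.2 Finite-Width Bias to Exponential Accuracy

The proof of Theorem 3.3 expresses averages over initialization as Laplace integrals of fixed dimension with an analytic phase. This gives control of all orders at once.

**Theorem 3.4 (Expansion with factorial remainder).** *Let $\varphi:\mathbb R\to\mathbb R$ be real analytic and of polynomial growth. There are numbers $a_0=\varphi(f_\infty),a_1,a_2,\dots$ and a constant $C$ such that, for all $n,k\ge1$,*
$$
\Big|\mathbb E\,\varphi(f_n)-\sum_{j<k}a_jn^{-j}\Big|\le \frac{C^k\,k!}{n^k}. \tag{5}
$$
*Moreover, $n\operatorname{Var}f_n\to\Sigma$ for some $\Sigma\in(0,\infty)$.*

(Proof in Appx. B.) Taking $k=\lfloor n/(eC)\rfloor$ makes the error exponentially small in the width. Only integer powers of $1/n$ occur, even for ReLU.

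From here on, $a_j$ denotes the coefficients for $\varphi(f)=f$. Thus $a_1$ is the first-order bias.

### 3.3 Ensembles of Logarithmic Width

Given distinct widths $n_1,\dots,n_k$, train $M_j$ independent networks of width $n_j$ and predict with
$$
\hat f=\sum_{j=1}^k\frac{w_j}{M_j}\sum_{i=1}^{M_j}f_{n_j}^{(i)},\qquad w_j=\prod_{i\ne j}\frac{n_j}{n_j-n_i}. \tag{6}
$$
These weights sum to one and cancel the terms $a_1,\dots,a_{k-1}$. Since (5) is uniform in $k$, we can let $k$ grow with the desired accuracy.

**Theorem 3.5 (Narrow ensembles reproduce infinite width).** *For every $\varepsilon\in(0,1/2)$, each of the following choices achieves $\mathbb E(\hat f-f_\infty)^2\le\varepsilon^2$, with a constant $N$, an order $k=O(\log(1/\varepsilon))$ and suitable $M_j$.*

*(a) The widths $n_j=Nj$. For any fixed $\gamma>0$, one can choose $N$ so that the largest width is $O(\log(1/\varepsilon))$ and the size is $O(\varepsilon^{-2-\gamma})$.*

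*(b) The widths $n_j=\lceil Nk^3/(2j-1)^2\rceil$. The largest width is $O(\log^3(1/\varepsilon))$ and the size is $O(\varepsilon^{-2}\log^3(1/\varepsilon))$.*

(Proof in Appx. C.1.) The training problem enters the construction only through an upper bound on the constants in Theorem 3.4. One ensemble therefore serves every test input in $\mathcal X$.

### 3.4 Comparison with Single Networks and Convex Ensembles

**Theorem 3.6 (Lower bounds).** *There are $n_0$ and $c>0$ such that every ensemble with widths at least $n_0$ and $\mathbb E(\hat f-f_\infty)^2\le\varepsilon^2$ satisfies the following.*

1. *Its size is at least $c\varepsilon^{-2}$.*
2. *If it has one member, its width is at least $c\varepsilon^{-2}$ and its size is at least $c\varepsilon^{-4}$.*
3. *If it is convex and $a_1\ne0$, its largest width is at least $c\varepsilon^{-1}$ and its size is at least $c\varepsilon^{-3}$.*

*The case $a_1\neq0$ occurs for ReLU networks with $L=2$ and $T=1$.*

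(Proof in Appx. C.2.) By Theorem 3.4, the second bound is attained by one network of width of order $\varepsilon^{-2}$. The third is attained by averaging order $\varepsilon^{-1}$ networks of width of order $\varepsilon^{-1}$. Negative weights thus reduce the required width exponentially.

## 4 Conclusion

On *Question 1*, we showed that the bias of a trained deep network follows a power series in inverse width to exponential accuracy. This holds for ReLU because, in preactivation coordinates, the activation affects the joint density only through a finite Gram matrix.

On *Question 2*, we showed that this structure allows repetition to replace width. Signed ensembles of logarithmic width reproduce the infinite-width prediction. With polylogarithmic width, their size is optimal up to a logarithmic factor.

The depth, the data and the number of steps are fixed in these results, and we do not estimate how the constants depend on them. We also do not show that the logarithmic factors are necessary. Finally, our lower bounds concern ensembles of trained networks, and do not apply to other ways of computing the limit, such as simulating (4).

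---

# Appendix

Appx. A proves the results of Sec. 3.1, Appx. B proves the expansion, and Appx. C proves the bounds for ensembles.

## A Proofs for the Law at Finite Width

We use an open set $\Omega\subseteq\mathbb R^p$ of full measure on which $\psi$ is smooth. For smooth activations, $\Omega=\mathbb R^p$.

For ReLU, each assignment of zeros and ones to the gates in (2) turns $u_t\cdot\xi$ into a linear form in $z$. This form is nonzero, because its coefficient on $u_0$ is $\xi$. Let $\Omega$ be the complement of the zero sets of these finitely many forms and of the coordinate hyperplanes. Every component of $\Omega$ is an open cone on which all gates are constant and $\psi$ is linear.

### A.1 Proof of Lemma 3.1

For $j\le d+1$, take $\alpha_j=0$, $s_j=1$ and $r_j=0$.

Call a vector *$j$-representable* if it equals $\Psi_j\alpha(Q_j)$ for a real analytic function $\alpha$ that does not depend on $n$. The normalized inner product of two such vectors is an analytic function of $Q_j$.

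By (1), $v_t$ is a combination of $v_0$ and the earlier $x^L_s(\xi')$, with coefficients $1$ and $-\eta\chi_s(\xi')$. Induction on $t$ now shows that each $\chi_t(\xi)$ is an analytic function of the Gram matrix available when it is computed. It also shows that $v_t$ and $\delta^L_t(\xi)$ are representable, the latter by the third group of features. All other queries are themselves features. In particular, $f_n=F(Q)$ with $F$ analytic.

The Gram matrices of the queries up to column $j$ are thus analytic functions of $Q_{j-1}$. Let $\mathcal O_j$ be the set on which they are all positive definite.

Suppose that column $j$ makes the query $u$ to $M\in\{A^\ell,A^{\ell\top}\}$. By (1), $z^j-Mu$ is a sum of terms $-\eta\langle x_s^{\ell-1},u\rangle\delta^\ell_s$ or $-\eta\langle\delta^\ell_s,u\rangle x_s^{\ell-1}$. It is therefore $(j-1)$-representable.

Let the columns of $X$ be the earlier queries to $M$, and let those of $D$ be the earlier queries to $M^\top$. The columns of $X$, $D$, $MX$ and $M^\top D$ are all $(j-1)$-representable. Let $u^\perp$ be the component of $u$ orthogonal to $X$, and let $\Pi_j$ project onto the span of $D$. When column $j$ is regular,
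$$
Mu=(MX)(X^\top X)^{-1}X^\top u+D(D^\top D)^{-1}(M^\top D)^\top u^\perp+(I-\Pi_j)Mu^\perp .
$$
The first two terms are representable, with coefficients analytic on $\mathcal O_j$.

Each query is a function of $U_0$, $v_0$ and the earlier answers. The Gaussian conditioning lemma (Bolthausen, 2014; Bayati & Montanari, 2011; Yang, 2020) states that, given this history, $(I-\Pi_j)M(I-\Pi_X)$ has the law of $(I-\Pi_j)\tilde M(I-\Pi_X)$. Here $\tilde M$ is an independent copy of $M$, and $\Pi_X$ projects onto the span of $X$. Hence the last term has the law of $s_j(I-\Pi_j)g^j$, where $s_j^2=\langle u^\perp,u^\perp\rangle$. This is a Schur complement, so it is positive and analytic on $\mathcal O_j$.

Finally, write $D=\Psi_{j-1}E$ and set $E_j=E(E^\top Q_{j-1}E)^{-1/2}$. ∎

### A.2 Proof of Lemma 3.2

We run the two steps below together, by induction on $j$. The second step identifies the frozen values of $\chi_t(\xi)$ with the limits $\bar\chi_t(\xi)$ used in the first.

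***First step: the limiting queries are linearly independent.***

Suppose that (4) is defined through column $j-1$. The first $j-1$ coordinates of $\bar z$ then have an everywhere positive density. To show that $\bar Q_{j-1}\in\mathcal O_j$, view the queries as functions of $z$, with frozen coefficients. It suffices to show that no nontrivial combination of the queries to one matrix vanishes almost everywhere. There are four cases.

*Queries to $A^\ell$, $\ell\ge3$.* These apply the nonconstant function $\sigma$ to distinct coordinates, so they are independent.

*Queries to $A^{\ell\top}$, $\ell<L$.* These have the form $\sigma'(h)b$ for disjoint pairs of coordinates $(h,b)$, so they are independent.

*Queries to $A^{L\top}$.* These are $\bar\chi_t(\xi)\,\sigma'(h^L_t(\xi))\,\bar v_t$, where
$$
\bar v_t=v_0-\eta\sum_{s<t}\sum_{\xi'\in B_s}\bar\chi_s(\xi')\,\sigma(h^L_s(\xi')).
$$
In a nontrivial combination, take a term with nonzero coefficient and largest $t$. Its coordinate $h^L_t(\xi)$ occurs in no other term with nonzero coefficient. We have $\bar\chi_t(\xi)\bar v_t\ne0$ almost everywhere, and $\sigma'$ is not almost everywhere constant. The combination therefore cannot vanish almost everywhere.

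*Queries to $A^2$.* These are $\sigma(u_t\cdot\xi)$ for $\xi\in B_t$. We treat the whole family $0\le t\le T$ at once, using the following fact.

> If $u\mapsto\sum_{\xi\in\mathcal X}C_\xi\,\sigma(u\cdot\xi)$ is constant on every line parallel to some $\xi_0\in\mathcal X$, then $C_{\xi_0}=0$.

To prove it, choose for each $\xi\ne\xi_0$ a direction orthogonal to $\xi$ but not to $\xi_0$. Differentiate, in the sense of distributions, along $\xi_0$ and along all these directions. The result is $C_{\xi_0}\sigma^{(|\mathcal X|)}=0$. Since $\sigma$ is Lipschitz and not affine, it is not a polynomial, and so $C_{\xi_0}=0$.

Now suppose that $\sum_{t,\xi}c_{t,\xi}\,\sigma(u_t\cdot\xi)=0$ almost everywhere, with $c_{t,\xi}=0$ for $\xi\notin B_t$. The identity holds at every point where its left side is continuous. In particular, it holds whenever all $u_t\cdot\xi$ are nonzero.

Set all coordinates $b^1_t(\xi)$ to zero, so that $u_t=u_0$ for all $t$. By continuity of $\sigma$, the resulting identity holds for all $u_0$. The fact gives $\sum_tc_{t,\xi_0}=0$ for every $\xi_0$.

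Next fix $s<T$ and $\xi_0\in B_s$, and let $b^1_s(\xi_0)$ be the only nonzero coordinate of this type. Let $\mathcal I$ be an open interval on which $\sigma'\neq0$, and take $u_0\cdot\xi_0\in\mathcal I$. By (2), $u_t=u_0$ for $t\le s$, and $u_t=u_0+\gamma\xi_0$ for $t>s$, where $\gamma$ can be any real number. By continuity,
$$
\sum_{t\le s,\,\xi}c_{t,\xi}\,\sigma(u_0\cdot\xi)+\sum_{t>s,\,\xi}c_{t,\xi}\,\sigma\big((u_0+\gamma\xi_0)\cdot\xi\big)=0
$$
for all such $u_0$ and all $\gamma$. Every line parallel to $\xi_0$ contains such a $u_0$, so the fact gives $\sum_{t>s}c_{t,\xi_0}=0$.

Thus the coefficients of $\xi_0$ sum to zero, and so do those after each of its occurrences. They must all vanish.

***Second step: coupling with independent rows.***

Let $Z^0$ be generated by (3) and stopped at the first irregular column. Up to that column, it has the same law as $Z$. Let $\bar Z$ be generated row by row from (4), using the same Gaussians, and let $\bar\Psi_j$ be its feature matrices. The rows of $\bar Z$ are independent with law $\nu$. They are sub-Gaussian, because $\psi$ has linear growth.

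Write $Y_n\rightsquigarrow y$ if, for every $\epsilon>0$, the probability that $Y_n$ is undefined or $|Y_n-y|>\epsilon$ is exponentially small in $n$. This relation is preserved by continuous maps. By Cramér's theorem, it holds for averages over the rows of $\bar Z$ of any function of quadratic growth.

We claim that the features of $Z^0$ satisfy
$$
\tfrac1n|\Psi_j-\bar\Psi_j|^2\rightsquigarrow0. \tag{7}
$$
Assume this for $j-1$. Cauchy–Schwarz gives $Q_{j-1}\rightsquigarrow\bar Q_{j-1}\in\mathcal O_j$. So column $j$ is regular outside an exponentially small event, and its coefficients converge in the sense of $\rightsquigarrow$. Given the past, $|\Pi_jg^j|^2$ is chi-squared with $r_j$ degrees of freedom. Subtracting (4) from (3) therefore gives $|z^j-\bar z^j|^2/n\rightsquigarrow0$.

To pass from columns to features, define on $\mathbb R^j$
$$
\Delta_K(\bar z)=\sup_z\big\{|\psi_j(z)-\psi_j(\bar z)|^2-K|z-\bar z|^2\big\}.
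$$
For large $K$, we have $0\le\Delta_K(\bar z)\le C(1+|\bar z|^2)$. At every continuity point of $\psi_j$, the value $\Delta_K$ decreases to zero as $K\to\infty$. Hence $\mathbb E_\nu\Delta_K\to0$. Moreover,
$$
\tfrac1n|\Psi_j-\bar\Psi_j|^2\le\tfrac1n\sum_i\Delta_K(\bar z_i)+\tfrac Kn\sum_{j'\le j}|z^{j'}-\bar z^{j'}|^2 .
$$
Choosing $K$ large proves (7). The case $j=p$ gives $Q\rightsquigarrow\bar Q$. ∎

### A.3 Proof of Theorem 3.3

Put $S(z)=\psi(z)\psi(z)^\top-\bar Q$ and $q=Q-\bar Q=\frac1n\sum_iS(z_i)$. Let $V$ be the span of $\{S(z):z\in\Omega\}$, and identify it isometrically with $\mathbb R^m$.

Under $\nu$, the vector $S$ is centred and has exponential moments near the origin. Its covariance on $V$ is positive definite, because $S$ is continuous on $\Omega$ and $\nu$ has a positive density.

***First step: an exact density for a perturbed recursion.***

For $\tau\in(0,1]$, let $Z^\tau$ be generated as $Z^0$ is, from the same Gaussians, but with $I-\Pi_j$ in (3) replaced by $I-\Pi_j+\tau\Pi_j$. Define
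$$
\zeta_j=\frac{D_j^\top(z^j-\Psi_{j-1}\alpha_j)}{n\,s_j}\in\mathbb R^{r_j}.
$$
The conditional density of a regular column is then
$$
(2\pi s_j^2)^{-n/2}\,\tau^{-r_j}\exp\Big(-\frac{|z^j-\Psi_{j-1}\alpha_j|^2}{2s_j^2}+\frac n2|\zeta_j|^2-\frac n{2\tau^2}|\zeta_j|^2\Big).
$$
Both $\zeta_j$ and $|z^j-\Psi_{j-1}\alpha_j|^2/n$ are analytic functions of $Q_j$ that do not depend on $n$. By (4), the log density of $\nu$ is an affine function of $S(z)$.

Multiply these densities over $j$, and write $\zeta=(\zeta_j)_j$ and $r=\sum_jr_j$. On arrays with $q$ near $0$, the density of $Z^\tau$ with respect to $\nu^{\otimes n}$ is
$$
\tau^{-r}\exp\Big(-nR(q)-\frac n{2\tau^2}|\zeta(q)|^2\Big), \tag{8}
$$
where $R$ is analytic and depends on neither $n$ nor $\tau$.

***Second step: the constraints define a manifold.***

Let $\bar D_j=E_j(\bar Q_{j-1})^\top\psi_{j-1}(\bar z)$, so that $\mathbb E\,\bar D_j\bar D_j^\top=I$. By (4), $\zeta_j(0)=\mathbb E[\bar D_jg^j]=0$.

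For $e\in\mathbb R^{r_j}$, consider the direction
$$
\dot q=\mathbb E\big[S(\bar z)\,g^j\,(\bar D_j\cdot e)\big]\in V.
$$
Its $Q_{j-1}$ block is zero, because $g^j$ is centred and independent of the earlier coordinates. Moving along $\dot q$ therefore changes neither $\zeta_{j'}$ for $j'<j$ nor the coefficients $\alpha_j,s_j,E_j$. The derivative of $\zeta_j$ along $\dot q$ is
$$
\mathbb E\big[\bar D_j\,(g^j)^2\,(\bar D_j\cdot e)\big]=e .
$$
By this triangular structure, $d\zeta(0):V\to\mathbb R^r$ is onto.

Put $\kappa=m-r$. The analytic inverse function theorem gives coordinates $q=q(y,\zeta)$ near $0\in V$, with $y\in\mathbb R^\kappa$ and $q(0,0)=0$. Write $q(y)=q(y,0)$ and $\Gamma(y)=\bar Q+q(y)$. Let $\mathcal J(y)>0$ be the Jacobian of these coordinates at $(y,0)$.

***Third step: removing the singular part of the independent sum.***

For ReLU, $\sum_iS(\bar z_i)$ need not have a density. We split off a smooth part.

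The partial derivatives of $S$ at points of $\Omega$ span $V$. Indeed, suppose that $\lambda\in V$ is orthogonal to all of them. Then $\lambda\cdot\psi\psi^\top$ is locally constant on $\Omega$. For smooth activations it is constant, since $\Omega$ is connected. For ReLU it is zero, since it is homogeneous of degree two. In both cases $\lambda\cdot S$ is constant on $\Omega$ and has mean zero, so $\lambda=0$.

Consequently, $(z_1,\dots,z_m)\mapsto\sum_{i\le m}S(z_i)$ is a submersion near some point of $\Omega^m$. Take a nonzero smooth function $\beta$, with values in $[0,1]$, that is compactly supported in this neighbourhood. The image of $\beta\,\nu^{\otimes m}$ under the submersion has a smooth, compactly supported density.

Divide the first $mn'$ rows into $n'=\lfloor n/m\rfloor$ consecutive blocks of size $m$, and set
$$
\omega(Z)=1-\prod_{\text{blocks}}\big(1-\beta(\text{block})\big)\in[0,1].
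$$
Let $\Lambda(\theta)=\log\mathbb E_\nu e^{\theta\cdot S}$, which is holomorphic near $0$. For small $q$, let $\theta=\theta(q)$ be the analytic solution of $\nabla\Lambda(\theta)=q$. Define
$$
\begin{aligned}
I(q)&=\theta\cdot q-\Lambda(\theta),\\
H(q,\lambda)&=\Lambda(\theta)+i\lambda\cdot q-\Lambda(\theta+i\lambda)=\tfrac12\lambda^\top\nabla^2\Lambda(\theta)\lambda+O(|\lambda|^3).
\end{aligned}
$$
We claim that, under $\omega\,\nu^{\otimes n}$, the vector $q$ has a continuous density $\rho_n$. We also claim that, for each sufficiently small $\delta>0$ and uniformly for $q$ near $0$,
$$
\rho_n(q)=\Big(\frac n{2\pi}\Big)^me^{-nI(q)}\Big[\int_{|\lambda|\le\delta}e^{-nH(q,\lambda)}\,d\lambda+O(e^{-cn})\Big]. \tag{9}
$$

To see this, tilt each row by $e^{\theta\cdot S-\Lambda(\theta)}$. Under the tilted law, let $\phi(\lambda)=\mathbb E_\theta e^{i\lambda\cdot S}$ and $\hat\beta(\lambda)=\mathbb E_\theta[\beta\,e^{i\lambda\cdot\sum_{l\le m}S(z_l)}]$. The Fourier transform of the law of $nq$, weighted by $\omega$, is
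$$
\phi^{\,n}-\phi^{\,n-mn'}(\phi^m-\hat\beta)^{n'}.
$$
The following bounds hold uniformly for $\theta$ in a small closed ball:

- $|\phi^m-\hat\beta|\le1-\hat\beta(0)\le1-c$, because $0\le\beta\le1$ and $\beta\neq0$.
- $|\hat\beta(\lambda)|\le C(1+|\lambda|)^{-m-1}$, because $\hat\beta$ is the transform of a smooth, compactly supported density.
- $|\hat\beta(\lambda)|\le\hat\beta(0)-c_\delta$ for $|\lambda|\ge\delta$. This follows from the strict inequality $|\hat\beta(\lambda)|<\hat\beta(0)$ for $\lambda\ne0$, the decay just stated, and compactness.

The first and third bounds give $|\phi^m|\le1-c_\delta$ for $|\lambda|\ge\delta$. We now use
$$
|a^{n'}-b^{n'}|\le n'|a-b|\max(|a|,|b|)^{n'-1}.
$$
It shows that the Fourier transform is at most $n'|\hat\beta(\lambda)|(1-c)^{n'-1}$ on $|\lambda|\ge\delta$, so its integral there is exponentially small. On $|\lambda|\le\delta$, the transform differs from $\phi^n$ by at most $(1-c)^{n'}$. Fourier inversion at the point $nq$, followed by removal of the tilt, proves (9).

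***Fourth step: letting $\tau$ tend to zero.***

We first record two consequences of (7).

Since $\beta$ is Lipschitz, its average over the blocks of $Z^0$ converges, in the sense of $\rightsquigarrow$, to $\int\beta\,d\nu^{\otimes m}>0$. As $1-\omega\le\exp(-\sum_{\text{blocks}}\beta)$, we have $1-\omega(Z^0)\le e^{-cn}$ outside an exponentially small event.

Next, let $\mathcal E$ be the event that all columns of $Z^0$ are regular and that $(\Pi_j)_{ii}<1$ for all $i,j$. By (7), the Gram matrix of either half of the rows of $D_j$, divided by $n$, converges to $I/2$ in the sense of $\rightsquigarrow$. If both halves have full column rank, no coordinate vector lies in the range of $D_j$. Hence $\mathbb P(\mathcal E^c)\le Ce^{-cn}$.

Given the earlier columns, the entry $z_i^j$ of $Z^0$ is Gaussian with variance $s_j^2(1-(\Pi_j)_{ii})$. By Fubini's theorem and induction on $j$, the law of row $i$ is absolutely continuous on the event that all these variances are positive. Thus, almost surely on $\mathcal E$, every row lies in $\Omega$.

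At such an array, every operation in the recursion is continuous. It follows that $Z^\tau\to Z^0$ and $Q(Z^\tau)\to Q(Z^0)$ as $\tau\to0$, almost surely on $\mathcal E$.

Let $\mathcal U$ be a small open ball around $\bar Q$, and let $G$ be continuous and compactly supported in $\mathcal U$, with $|G|\le1$. Assign the value zero to stopped arrays. We have shown that
$$
\limsup_{\tau\to0}\big|\mathbb E[\omega(Z^\tau)G(Q(Z^\tau))]-\mathbb E\,G(Q)\big|\le Ce^{-cn},
$$
with constants that do not depend on $G$. By (8), the first expectation equals
$$
\int_VG(\bar Q+q)\,\tau^{-r}e^{-nR(q)-n|\zeta(q)|^2/(2\tau^2)}\rho_n(q)\,dq .
$$
In the coordinates $(y,\zeta)$, the factor involving $\tau$ is $(2\pi/n)^{r/2}$ times an approximate identity in $\zeta$. The integral therefore tends to $\int G(\Gamma(y))\,\mu_n(dy)$, where
$$
\mu_n(dy)=(2\pi/n)^{r/2}\,e^{-nR(q(y))}\rho_n(q(y))\,\mathcal J(y)\,dy .
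$$
Taking the supremum over $G$ shows that, on $\mathcal U$, the law of $Q$ is within $Ce^{-cn}$ in total variation of the image of $\mu_n$.

***Fifth step: the saddle point is nondegenerate.***

Put $J(y)=R(q(y))+I(q(y))$. After rescaling $\lambda$ by $\sqrt n$, the bracket in (9) is
$$
(2\pi/n)^{m/2}\det\nabla^2\Lambda(\theta)^{-1/2}\,(1+o(1)),
$$
uniformly in $q$. For large $n$, the density of $\mu_n$ thus lies between two constant multiples of $n^{\kappa/2}e^{-nJ(y)}$.

By the fourth step and Lemma 3.2, every small neighbourhood of $0$ has $\mu_n$-mass tending to one. If $J$ were negative somewhere in such a neighbourhood, that mass would diverge. If $J(0)>0$, the mass of a smaller neighbourhood would tend to zero. Hence $J\ge0$ near the origin, $J(0)=0$ and $\nabla J(0)=0$. By Fatou's lemma,
$$
\int_{\mathbb R^\kappa}e^{-y^\top\nabla^2J(0)y/2}\,dy\le\liminf_n\,n^{\kappa/2}\int_{|y|\le\delta} e^{-nJ(y)}\,dy<\infty .
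$$
So $\nabla^2J(0)$ is positive definite, and $J(y)\ge c|y|^2$ on $\mathcal Y=\{|y|\le\delta\}$ for small $\delta$.

Since $J\ge0$, the error term in (9) contributes exponentially little mass. By Lemma 3.2, so does the complement of $\mathcal Y$. Up to an error $Ce^{-cn}$, the law of $Q$ is therefore the image under $\Gamma$ of
$$
\Big(\frac n{2\pi}\Big)^{(m+\kappa)/2}\mathcal J(y)\int_{|\lambda|\le\delta}e^{-n[J(y)+H(q(y),\lambda)]}\,d\lambda\;dy,\qquad |y|\le\delta . \tag{10}
$$
This holds for every sufficiently small $\delta$, and it has the form stated in the theorem. ∎

## B Proofs for the Expansion

### B.1 The Analytic Laplace Method

The next lemma is a special case of analytic stationary phase (Sjöstrand, 1982). We include a short proof.

**Lemma B.1.** *Let $\Phi$ and $a$ be holomorphic near $0\in\mathbb C^{m'}$. Suppose that $\Phi(u)=\frac12u^\top\Phi_2u+O(|u|^3)$, with $\Phi_2$ real and positive definite. For every sufficiently small neighbourhood $\mathcal V$ of $0$ in $\mathbb R^{m'}$, there are numbers $a_j$ and $C$ such that, for all $n,k\ge1$,*
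$$
\Big|n^{m'/2}\int_{\mathcal V}e^{-n\Phi(u)}a(u)\,du-\sum_{j<k}a_jn^{-j}\Big|\le C^kk!\,n^{-k}.
$$

*Proof.* After a real linear change of variables, $\Phi(u)=\frac12u^\top u+\Phi_3(u)$ with $\Phi_3=O(|u|^3)$. Choose $\rho$ so that $|\Phi_3(u)|\le|u|^2/4$ and $|a(u)|\le C_0$ on the complex ball of radius $2\rho$.

Suppose that $\mathcal V$ lies in the real ball of radius $\rho$. Replacing $\mathcal V$ by that ball causes an error $O(e^{-cn})$. This is harmless, because
$$
e^{-cn}\le k!\,(cn)^{-k}\qquad\text{for every }k. \tag{11}
$$

For real $y\neq 0$, the function $G(y,s)=a(sy)\exp(-\Phi_3(sy)/s^2)$ is holomorphic in $s$ on $|s|\le2\rho/|y|$. It is bounded there by $C_0e^{|y|^2/4}$. By Cauchy's estimates, its Taylor coefficients satisfy
$$
|G_j(y)|\le C_0e^{|y|^2/4}\big(|y|/(2\rho)\big)^j.
$$
Take $s=n^{-1/2}$. Summing this bound over $j\ge2k$ when $s|y|\le\rho$, and over $j<2k$ otherwise, gives
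$$
\Big|G(y,s)\mathbf 1_{\{s|y|\le\rho\}}-\sum_{j<2k}G_j(y)s^j\Big|\le2C_0e^{|y|^2/4}(s|y|/\rho)^{2k}
$$
for all real $y$.

Multiply by $e^{-|y|^2/2}$ and integrate. The first term becomes the integral in the statement. Terms with odd $j$ integrate to zero, since $G(-y,-s)=G(y,s)$. Finally, $\int e^{-|y|^2/4}|y|^{2k}\,dy\le C^kk!$. ∎

### B.2 Proof of Theorem 3.4

***First step: the expansion.***

The prediction $|f_n|$ is bounded by a polynomial in $n$ and the norm of the initial weights, of degree independent of $n$. Thus $\mathbb E\,\varphi(f_n)^2\le Cn^C$. By Cauchy–Schwarz, exponentially rare events contribute $O(e^{-cn})$ to $\mathbb E\,\varphi(f_n)$. Formula (10) now gives
$$
\mathbb E\,\varphi(f_n)=\Big(\frac n{2\pi}\Big)^{(m+\kappa)/2}\iint_{|y|,|\lambda|\le\delta}e^{-n\Phi(y,\lambda)}\,\mathcal J(y)\,\varphi(F(\Gamma(y)))\,d\lambda\,dy+O(e^{-cn}),
$$
where $\Phi(y,\lambda)=J(y)+H(q(y),\lambda)$. Enlarging the constant makes this valid for all $n\ge1$.

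The phase and amplitude are holomorphic near the origin. The phase and its gradient vanish there. Its Hessian is $\nabla^2J(0)\oplus\nabla^2\Lambda(0)$, which is real and positive definite. For small $\delta$, Lemma B.1 and (11) give (5), after taking real parts. Lemma 3.2 identifies $a_0=\varphi(f_\infty)$.

***Second step: the variance.***

Rescale $y$ by $\sqrt n$ in Theorem 3.3. Dominated convergence and the moment bound above give
$$
n\,\mathbb E(f_n-f_\infty)^2\to\Sigma:=\nabla(F\circ\Gamma)(0)^\top\,\nabla^2J(0)^{-1}\,\nabla(F\circ\Gamma)(0).
$$
The bias is $O(1/n)$, so $n\operatorname{Var}f_n$ has the same limit. To show that $\Sigma>0$, we find $\dot q\in V$ with $d\zeta(\dot q)=0$ and $dF(\dot q)\ne0$.

Write a row as $(z',h)$, where $h$ is its last coordinate. For three points of $\Omega$, set
$$
\dot q=S(z',h+\gamma)+S(z',h-\gamma)-2S(z',h)\in V .
$$
The function $\zeta$ depends only on $Q_{p-1}$ and on the inner products of $z^p$ with earlier features. The corresponding entries of $S$ are affine in $h$, so $d\zeta(\dot q)=0$.

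On the other hand, $F(Q)=\langle v_T,\sigma(z^p)\rangle$, and $v_T$ is $(p-1)$-representable. Hence
$$
dF(\dot q)=\bar v_T(z')\,\big[\sigma(h+\gamma)+\sigma(h-\gamma)-2\sigma(h)\big].
$$
Since $\sigma$ is not affine, this is nonzero on a set of $(z',h,\gamma)$ of positive measure. For almost every triple in that set, all three points lie in $\Omega$. ∎

## C Proofs for Ensembles

### C.1 Proof of Theorem 3.5

Fix $C_1\geq 1$ so that (5) holds with constant $C_1$ for $\varphi(f)=f$, and so that $\operatorname{Var}f_n\le C_1/n$ for all $n$.

The $w_j$ in (6) are the Lagrange weights for evaluation at $0$ from the nodes $1/n_j$. Hence $\sum_jw_j=1$, and $\sum_jw_jn_j^{-i}=0$ for $1\le i<k$. By (5),
$$
|\mathbb E\hat f-f_\infty|\le C_1^k\,k!\sum_j|w_j|\,n_j^{-k}. \tag{12}
$$
Put $\|w\|_*=\sum_j|w_j|\sqrt{n_j}$ and choose $M_j=\lceil2C_1\|w\|_*|w_j|\,n_j^{-3/2}\varepsilon^{-2}\rceil$. Then
$$
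\operatorname{Var}\hat f\le\sum_j\frac{C_1w_j^2}{n_jM_j}\le\frac{\varepsilon^2}2,\qquad P\le\frac{2C_1\|w\|_*^2}{\varepsilon^{2}}+\sum_jn_j^2. \tag{13}
$$
It remains to make (12) at most $\varepsilon/2$ while controlling $\|w\|_*$.

***Part (a).*** Take an integer $N\ge4C_1$ and $n_j=Nj$. Then $|w_j|=j^k/(j!\,(k-j)!)$. The right side of (12) is
$$
(C_1/N)^k\sum_{j=1}^k\binom kj\le(2C_1/N)^k .
$$
It suffices to take $k=\lceil\log(2/\varepsilon)/\log(N/(2C_1))\rceil$. The largest width is $Nk$.

Also $\sum_j|w_j|\le2^kk^k/k!\le(2e)^k$, so $\|w\|_*^2\le Nk(2e)^{2k}$. Choose $N$ so large that $2\log(2e)/\log(N/(2C_1))<\gamma$. Then (13) gives $P=O(\varepsilon^{-2-\gamma})$.

***Part (b).*** Take $N\ge\max(32,16C_1)$, and put $\tilde n_j=Nk^3/(2j-1)^2$ and $n_j=\lceil\tilde n_j\rceil$. Note that $\tilde n_j\ge Nk/4$.

We first bound the weights before rounding. The product formula $\cos(\pi x/2)=\prod_{i\ge1}(1-x^2/(2i-1)^2)$ gives
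$$
\prod_{i\ge1,\ i\ne j}\Big|1-\frac{(2j-1)^2}{(2i-1)^2}\Big|=\frac{\pi(2j-1)}4 .
$$
The factors with $i>k$ lie in $(0,1)$. Therefore
$$
\prod_{i\le k,\ i\ne j}\frac{\tilde n_j}{|\tilde n_j-\tilde n_i|}\le\frac4{\pi(2j-1)}\le\frac4{\pi j}.
$$

We next account for rounding. For $i\ne j$,
$$
|\tilde n_i-\tilde n_j|=\frac{4Nk^3|i-j|(i+j-1)}{(2i-1)^2(2j-1)^2}\ge\frac{Nk^2|i-j|}{4j^2}\ge8 .
$$
So the $n_j$ are distinct. Rounding changes each gap by less than one, and hence
$$
\begin{aligned}
\log\prod_{i\ne j}\frac{|\tilde n_j-\tilde n_i|}{|n_j-n_i|}
&\le\sum_{i\ne j}\frac2{|\tilde n_j-\tilde n_i|}\\
&\le\frac{16j^2(1+\log k)}{Nk^2}\le\frac{1+\log j}2 .
\end{aligned}
$$
The last inequality uses that $(1+\log x)/x^2$ decreases on $[1,\infty)$. The numerators contribute a factor $(n_j/\tilde n_j)^{k-1}\le e^{4/N}\le e^{1/8}$. Altogether,
$$
|w_j|\le\frac4{\pi j}\,e^{5/8}\sqrt j\le\frac3{\sqrt j}.
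$$

Since $\sqrt{n_j}\le\sqrt{2Nk^3}/j$, we obtain $\|w\|_*=O(k^{3/2})$. Since $n_j\ge Nk/4$ and $k!\le k^k$, the right side of (12) is at most $3k(4C_1/N)^k\le3\cdot2^{-k}$.

Take $k=\lceil\log_2(6/\varepsilon)\rceil$. The largest width is $\lceil Nk^3\rceil$, and (13) gives
$$
P=O(k^3\varepsilon^{-2}+k^6)=O(\varepsilon^{-2}\log^3(1/\varepsilon)).\qquad\blacksquare
$$

### C.2 Proof of Theorem 3.6

***First step: the three bounds.***

By Theorem 3.4, there is $n_0$ such that $\operatorname{Var}f_n\ge\Sigma/(2n)$ for $n\ge n_0$. If $a_1\ne0$, enlarge $n_0$ so that also $(\mathbb Ef_n-f_\infty)/a_1\ge1/(2n)$.

Let member $i$ have weight $w_i$ and width $n_i$. For any nonempty set $\mathcal S$ of members, independence and Cauchy–Schwarz give
$$
\varepsilon^2\ge\frac\Sigma2\sum_{i\in\mathcal S}\frac{w_i^2}{n_i}\ge\frac\Sigma2\cdot\frac{(\sum_{i\in\mathcal S}w_i)^2}{\sum_{i\in\mathcal S}n_i}. \tag{14}
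$$
Taking all members gives $\sum_in_i\ge\Sigma/(2\varepsilon^2)$, which proves the first two claims.

For a convex ensemble with $a_1\neq 0$, all the biases have the same sign. Thus $\sum_iw_i/n_i\le2\varepsilon/|a_1|$. By Markov's inequality, the members with $n_i\ge|a_1|/(4\varepsilon)$ carry weight at least $1/2$. Applying (14) to them shows that their widths sum to at least $\Sigma/(8\varepsilon^2)$. Hence $P\ge|a_1|\Sigma/(32\varepsilon^3)$.

***Second step: an example with $a_1\ne0$.***

Take ReLU, $L=d=2$, $T=1$, $B_0=\{e_1\}$, $\xi_*=e_2$ and $\mathcal L(f)=-f$. Let $K_{ab}=\langle\sigma(U_0e_a),\sigma(U_0e_b)\rangle$. The update does not change $Ue_2$. By (1),
$$
\mathbb E[f_n\mid U_0]=\mathbb E\big[(v+\eta\sigma(h))\,\sigma(h'+\eta K_{12}\sigma'(h)v)\big],
$$
where $(h,h')\sim\mathcal N(0,K)$ and $v\sim\mathcal N(0,1)$ are independent.

Put $Y=h'/\eta+K_{12}v$. Gaussian integration by parts in $v$ gives
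$$
\eta^{-2}\,\mathbb E[f_n\mid U_0]=\mathbb E[\sigma(h)\sigma(Y)]+\eta^{-1}K_{12}\,\mathbb P(h>0,\,Y>0)=:\Xi(K,1/\eta).
$$
The matrix $K$ is an average of $n$ independent sub-exponential terms. Its mean $\bar K$ has $\bar K_{11}=\bar K_{22}=1/2$ and $\bar K_{12}=1/(2\pi)$. Direct computation gives
$$
n\operatorname{Var}K_{11}=\frac54,\qquad n\operatorname{Cov}(K_{11},K_{12})=\frac3{4\pi}.
$$
Near $(\bar K,0)$, the covariance of $(h,Y)$ is nonsingular, so $\Xi$ is smooth there. Also $\Xi(K,0)=\sqrt{K_{11}}\,K_{12}/(2\pi)$.

For fixed large $\eta$, a second-order Taylor expansion in $K$ identifies $a_1/\eta^2$ as half the contraction of $\nabla_K^2\Xi(\bar K,1/\eta)$ with $n\operatorname{Cov}K$. Letting $\eta\to\infty$,
$$
\frac{a_1}{\eta^2}\to\frac1{2\pi}\Big(-\frac18\bar K_{11}^{-3/2}\bar K_{12}\cdot\frac54+\frac12\bar K_{11}^{-1/2}\cdot\frac3{4\pi}\Big)=\frac{7\sqrt2}{64\pi^2}>0 .
$$
So $a_1\ne0$ for all sufficiently large $\eta$. ∎
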